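\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
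\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Local law for random Hermitian matrices, uniformly over families of external sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_n$ be a Wigner matrix whose entries have finite variance. We prove a local law for $n^{-1/2}X_n+A$, with any fixed accuracy, which holds simultaneously for all sources $A$ in a prescribed family. For a family of $e^h$ arbitrary Hermitian matrices it holds down to the scale $\sqrt{h+\log n}/n$ in the bulk, and $(\sqrt h+\log n)/n$ everywhere. In particular it holds down to the scale $n^{-1/2}$ for all diagonal sources with entries $\pm a$ at once. When the entries are subgaussian and have the first two moments of the GUE, we show that $n^{-1/2}$ is the exact threshold for this family.
\end{abstract}

\section{Introduction}
A local law says that the eigenvalues of a random matrix follow their limiting density even on very short intervals. For a Wigner matrix with an external source, such laws are usually proved for one source, fixed before the matrix is sampled. In some problems the source depends on the matrix. For example, the Hessian of the TAP free energy of a spin glass is, up to low rank, a Wigner matrix plus a diagonal matrix, and it is evaluated at points which depend on the disorder. One then needs a single event on which the law holds for a whole family of sources.

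In this paper we relate the scale of such a law to the size of the family. We also show that the relation is sharp for the classical source with two values $\pm a$.

\begin{defn}[Wigner matrix]
A Wigner matrix is an $n\times n$ Hermitian matrix $X_n=(\zeta_{ij})$ with independent entries on and above the diagonal, such that
\begin{itemize}
\item the $\zeta_{ij}$, $i<j$, are copies of a real or complex variable $\zeta$ with $\E\zeta=0$ and $\E|\zeta|^2=1$;
\item the $\zeta_{ii}$ are copies of a real variable $\tilde\zeta$ with mean zero and finite variance.
\end{itemize}
The laws of $\zeta$ and $\tilde\zeta$ do not depend on $n$.
\end{defn}

For a Hermitian matrix $A$, the \emph{random matrix with external source} $A$ is
$$W_n(A)=\frac1{\sqrt n}X_n+A .$$
Let $N_I(A)$ be the number of its eigenvalues in an interval $I$. Write $\av R=n^{-1}\tr R$ and $\varphi_A(\omega)=\av{(A-\omega)^{-1}}$. The empirical spectral distribution (ESD) of $W_n(A)$ is approximated by the free convolution $\mu_A$ of the semicircle law with the ESD of $A$, which has the following description.

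\begin{thm}[Pastur \cite{Pastur}, Biane \cite{Biane}]
For $\im z>0$, the Stieltjes transform $m_A(z)=\int(x-z)^{-1}d\mu_A(x)$ is the unique solution of
$$m=\varphi_A(z+m),\qquad \im m>0 .$$
The measure $\mu_A$ has the continuous density $\rho_A(x)=\pi^{-1}\im m_A(x+\ii0)$.
\end{thm}

By the local law we mean the inequality
\begin{equation}\label{law}
|N_I(A)-n\mu_A(I)|\le\delta n|I| .
\end{equation}
For even $n$ and a fixed $a>0$, let $\cS_n$ be the set of diagonal matrices with $n/2$ entries $a$ and $n/2$ entries $-a$. The main theorem of Tran \cite{Tran} states that \eqref{law} holds with overwhelming probability for one fixed $A\in\cS_n$ and $|I|\ge K^2\log^{20}n/n$. There the entries are bounded by $K$ and satisfy Poincar\'e and log-Sobolev inequalities. More general sources were treated in \cite{OV,LS,LSSY,KY,HKR}. The most general result we know is that of Cipolloni, Erd\H os and Henheik \cite{CEH}. They allow any source of polynomially bounded norm, assume that all moments are finite, and reach the scale $n^{-1+\epsilon}$ in the bulk. Their failure probability is $n^{-D}$ for each source, so a union bound covers polynomially many sources. For Gaussian matrices, spectral estimates that are uniform over diagonal sources were derived from concentration of measure by Jekel, Sandhu and Shi \cite[Section 4]{JSS}; see also \cite[Lemma D.11]{Pei}.

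Our main result is the following. Throughout, constants may depend on the laws of $\zeta$ and $\tilde\zeta$.

\begin{thm}[Uniform local law]\label{main}
For all $\delta,D>0$ there is a constant $C$ with the following property. Let $X_n$ be a Wigner matrix, $n\ge2$. Let $\cA$ be a deterministic union of at most $e^h$ real affine spaces of Hermitian matrices, each of dimension at most $d\ge0$. Then with probability at least $1-n^{-D}$, the inequality \eqref{law} holds simultaneously for all $A\in\cA$ and all intervals $I$ with
$$|I|\ge \frac{C\sqrt{h+(d+1)\log n}}{n}$$
which satisfy
\begin{equation}\label{adm}
|I|\ge\frac{C\log n}{n}\qquad\text{or}\qquad\mu_A(I)\ge\delta|I| .
\end{equation}
\end{thm}

Nothing is assumed about the norms, eigenvalues or eigenvectors of the sources. Finite families correspond to $d=0$. Condition \eqref{adm} is automatic when $h+d\log n\ge\log^2n$. Thus the law holds at every energy on the scale $n^{-1/2}$ for all diagonal matrices with entries $\pm a$, and on the scale $\sqrt{\log n/n}$ for all real diagonal matrices. For one source, the same proof gives a Gaussian tail.

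\begin{thm}[One source]\label{single}
For every $\delta>0$ there are $C,c>0$ with the following property. If $X_n$ is a Wigner matrix, $A$ is a deterministic Hermitian matrix and $I$ satisfies \eqref{adm}, then \eqref{law} fails with probability at most $C\exp(-c\min\{n^2|I|^2,n\})$.
\end{thm}

So the scale $K^2\log^{20}n/n$ of \cite{Tran} becomes $C\log n/n$ everywhere and $\omega(\sqrt{\log n})/n$ in the bulk, for any source and under a second moment only. The latter scale cannot be lowered in general, since the GUE has bulk gaps of order $\sqrt{\log n}/n$ \cite{BB}.

For the converse of Theorem \ref{main} we need a stronger assumption, which the matrices of \cite{Tran} satisfy.

\medskip
\noindent{\bf Condition ${\bf C_1}$:} {\it $\E\zeta^2=0$, $\E\tilde\zeta^2=1$, and $\E e^{c|\zeta|^2}+\E e^{c\tilde\zeta^2}<\infty$ for some $c>0$.}
\medskip

Call a nonempty set $\cA\subset\cS_n$ \emph{$h$-separated} if two independent uniform elements of $\cA$ differ in fewer than $n/4$ positions with probability at most $e^{-h}$. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points, while $|\cS_n|\ge2^n/(n+1)$. Hence $\cS_n$ is $n/10$-separated for large $n$. For every $h\le n/10$, a greedy choice also gives an $h$-separated set with $\lceil e^h\rceil$ elements.

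\begin{thm}[Optimality of the scale]\label{sharp}
Assume condition ${\bf C_1}$ and fix $a>0$. For all $K\ge1$ and $\alpha>0$ there is $\delta>0$ such that the following holds for all large even $n$. Let $\log^3n\le h\le n$ and let $\cA\subset\cS_n$ be $h$-separated. Then with probability at least $1-\alpha$, the inequality \eqref{law} fails for some $A\in\cA$ and some interval with $|I|\ge K\sqrt h/n$.
\end{thm}

Theorems \ref{main} and \ref{sharp}, applied to $\cA=\cS_n$, give the exact threshold.

\begin{cor}
Assume condition ${\bf C_1}$, fix $a>0$, and let $n\to\infty$ through even integers. For a sequence $\ell_n>0$ the following are equivalent.
\begin{itemize}
\item For every $\delta>0$, with overwhelming probability \eqref{law} holds for all $A\in\cS_n$ and all intervals with $|I|\ge\ell_n$.
\item $\sqrt n\,\ell_n\to\infty$.
\end{itemize}
\end{cor}

\begin{remark}
For $A=0$, Erd\H os, Schlein and Yau \cite{ESY} obtained the failure probability $C\exp(-c\sqrt{n|I|})$ in the bulk for subgaussian entries. Local semicircle laws under four and under $2+\epsilon$ moments are proved in \cite{GNT} and \cite{Agg}, and Gaussian tails are known for $\beta$-ensembles \cite{BMP}. The log-Sobolev argument of \cite[Lemma 2.2]{Tran} gives at best the exponent $n^2|I|^3$, which would pay for $2^n$ sources only above the scale $n^{-1/3}$.
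\end{remark}

\begin{remark}
We work with a fixed accuracy $\delta$, and do not recover the finer error terms that \cite{KY,CEH} give for one source. We also leave two questions open: whether \eqref{adm} can be dropped, and whether the factor $\sqrt{\log n}$ is needed for the family of all real diagonal matrices.
\end{remark}

Section 2 contains the tail bound for the Stieltjes transform, and Section 3 deduces Theorems \ref{main} and \ref{single} from it. Theorem \ref{sharp} is proved in Section 4. An event holds with \emph{overwhelming probability} if its complement has probability $O(n^{-D})$ for every $D$. In the proofs $n$ is always large. For bounded $n$, Theorems \ref{main} and \ref{single} hold after enlarging $C$, because \eqref{law} is trivial when $|I|\ge1/\delta$.

\section{Fluctuation of the Stieltjes transform}
For $z=E+\ii\eta$ with $\eta>0$, put
$$k=n\eta,\qquad G=(W_n(A)-z)^{-1},\qquad g=\av G,\qquad m=m_A(z),\qquad M=(A-z-m)^{-1}.$$
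We write $g_A(z)$ when the arguments matter. For a matrix $R$, $\im R=(R-R^*)/2\ii$.

The idea of this section is as follows. One row of $X_n$ moves $g$ by $O(1/k)$. So tilting the law of $X_n$ by $\exp(\kappa k^2F)$, where $F$ is a Lipschitz function of $g$, changes the conditional law of a row by a factor $e^{O(\kappa k)}$. The self-consistent equation needs only row events that fail with probability $e^{-ck}$. It therefore survives the tilt when $\kappa$ is small, and this gives a tail $e^{-ck^2}$.

We use some standard facts. The Ward identity is $\eta G^*G=\im G$. A Hermitian perturbation of rank $r$ changes the resolvent by a matrix of rank at most $r$, so it changes $g$ by at most $2r/k$. Every Stieltjes transform $s$ satisfies $|s'(z)|\le\im s(z)/\eta$. In particular $\im s$ changes by a factor of at most $2$ when $\eta$ is doubled.

Fix an index $i$. Let $Q$ be the resolvent of $W_n(A)$ with row and column $i$ removed, extended by zeros to an $n\times n$ matrix. Let $\xi$ be the $i$th column of $W_n(A)$ with its $i$th entry replaced by zero. The Schur complement formulas are
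\begin{equation}\label{schur}
Gv=Qv+(Gv)_i(e_i-Q\xi)\quad(v\in\C^n),\qquad G_{ii}^{-1}=W_n(A)_{ii}-z-\xi^*Q\xi .
\end{equation}
In particular $G-Q$ has rank one and $|g-\av Q|\le2/k$.

Finally, suppose that $\sqrt n\,w$ has independent, centered, uniformly subgaussian coordinates. The Hanson--Wright inequality \cite{RV} says that for a deterministic matrix $R$,
\begin{equation}\label{HW}
\P\big(|w^*Rw-\E w^*Rw|>s\big)\le C\exp\Big(-c\min\Big\{\frac{n^2s^2}{\|R\|_{HS}^2},\frac{ns}{\|R\|}\Big\}\Big).
\end{equation}
(For complex coordinates, apply Bernstein's inequality to the diagonal part, and decouple the off-diagonal part before separating real and imaginary parts.) As a special case,
\begin{equation}\label{HW2}
\P(w^*Rw>s/n)\le Ce^{-cs}\qquad\text{if }0\le R\le1\text{ and }\operatorname{rank}R\le2 .
\end{equation}

\begin{lem}[Stability of Pastur's equation]\label{stab}
Let $A,A_1$ be Hermitian, let $z,z_1$ lie in the upper half-plane, and let $0<\beta\le1$.

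(i) We have $\av{MM^*}=\im m/(\eta+\im m)<1$ and $|m|<1$. Moreover $\im(z+m)$ increases with $\eta$.

(ii) If $\im(z+u)\ge\beta$ and $r=u-\varphi_A(z+u)$ satisfies $|r|\le\beta^3/8$, then $|u-m|\le16|r|/\beta^2$.

(iii) Suppose that $|z-z_1|+|\varphi_A(\omega)-\varphi_{A_1}(\omega)|\le\beta^3/8$ whenever $\im\omega\ge\beta$ and $|\omega-z|\le2$. Then $|\im m_A(z)-\im m_{A_1}(z_1)|\le3\beta$.
\end{lem}

\begin{proof}
(i) Take imaginary parts in $m=\av M$ and use $|m|^2\le\av{MM^*}$. The derivative of $z+m$ is $(1-\av{M^2})^{-1}$, which has positive real part.

(ii) Put $M_1=(A-z-u)^{-1}$ and $q=\av{M_1M}$. The resolvent identity gives $(u-m)(1-q)=r$. For any two matrices,
\begin{equation}\label{polar}
\re(1-\av{M_1M})=1-\tfrac12\av{MM^*}-\tfrac12\av{M_1M_1^*}+\tfrac1{2n}\|M_1-M^*\|_{HS}^2 .
\end{equation}
Here $\av{M_1M_1^*}=\im(u-r)/\im(z+u)\le1+|r|/\beta$. Also $M_1-M^*=(z+u-\bar z-\bar m)M_1M^*$, so the last term of \eqref{polar} is at least $\beta^2|q|^2/2$. If $|q|\ge1/2$, it follows that $|1-q|\ge\beta^2/8-|r|/2\beta\ge\beta^2/16$. If $|q|<1/2$, the same bound is clear.

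(iii) Put $\omega_1=z_1+m_{A_1}(z_1)$. If $\im\omega_1\ge\beta$, apply (ii) with $u=\omega_1-z$, for which $r=z_1-z+\varphi_{A_1}(\omega_1)-\varphi_A(\omega_1)$. The case $\im(z+m)\ge\beta$ is symmetric. In the remaining case both imaginary parts lie in $(0,\beta)$.
\end{proof}

For the rest of the section fix $0<\beta<1/10$ and put $\epsilon=\beta^3/48$. Constants may depend on $\beta$, but never on $A$ or $z$.

As in \cite{Agg}, we separate the large entries of $X_n$ by conditioning. We then count them as part of the source. For a large constant $T$, let $\cF$ be the $\sigma$-field generated by the diagonal of $X_n$ and the variables $\zeta_{ij}\one_{|\zeta_{ij}|>T}$. Put
$$B=n^{-1/2}\E(X_n\mid\cF),\qquad Y=n^{-1/2}X_n-B,\qquad A'=A+B,$$
so that $W_n(A)=Y+A'$. The diagonal of $Y$ vanishes, and for $i<j$
$$\sqrt n\,Y_{ij}=\big(\zeta_{ij}-\E(\zeta\mid|\zeta|\le T)\big)\one_{|\zeta_{ij}|\le T}.$$
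These variables are independent, centered and bounded by $2T$, both unconditionally and given $\cF$. Their unconditional variance $\sigma^2\le1$ tends to $1$ as $T\to\infty$. Define the residual
$$r=g-\varphi_{A'}(z+\sigma^2g).$$

\begin{lem}\label{trunc}
There are a constant $T$ with $\sigma^2\ge1/2$ and an event $\Omega$ with $\P(\Omega^c)\le e^{-cn}$ such that the following holds on $\Omega$ for all $A$ and $z$. If $\im(z+g)\ge\beta$ and $|r|<\epsilon$, then $|g-m|\le\beta$.
\end{lem}

\begin{proof}
Put $\theta=\epsilon\beta^3/20$ and choose $T$ so that $1-\sigma^2\le\theta^3/4$. The variables $R_i=B_{ii}^2+2\sum_{j>i}|B_{ij}|^2$ are independent, and $\E R_i\le2(1-\sigma^2)+C/n\le\theta^3$. Thus $\P(R_i>\theta^2)\le\theta$. Let $\Omega$ be the event that $R_i>\theta^2$ for at most $2\theta n$ indices. Hoeffding's inequality gives $\P(\Omega^c)\le e^{-2\theta^2n}$.

On $\Omega$ we can write $B=B_1+B_2$ with Hermitian summands, $\operatorname{rank}B_1\le4\theta n$ and $\av{B_2^2}\le\theta^2$. Hence for $\im\omega\ge\beta/2$,
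$$|\varphi_{A'}(\omega)-\varphi_A(\omega)|\le16\theta/\beta+4\theta/\beta^2\le\epsilon .$$
Under the hypotheses of the lemma, $\im(z+\sigma^2g)\ge\beta/2$, so $|g|\le\epsilon+2/\beta\le3/\beta$. Therefore
$$|g-\varphi_A(z+g)|\le2\epsilon+4(1-\sigma^2)|g|/\beta^2\le3\epsilon=\beta^3/16,$$
and Lemma \ref{stab}(ii) applies.
\end{proof}

Let $\cB(z)$ be the event that $\im(z+g)\ge\beta$, $\im g\le4$ and $|r|\ge\epsilon$. Write $z_j=E+\ii2^j\eta$. The next lemma is the main step.

\begin{lem}[The equation under a tilt]\label{tilt}
There are constants $0<\kappa<1<k_0$, with $\kappa k_0^2\ge4$, such that the following holds. Let $A$ be deterministic, $\eta\le2/\beta$ and $k\ge k_0$. Let $J\ge0$ be the least integer with $2^Jk\ge k_0\log n$, and let
$$\cL(z)=\{\im g(z_j)\ge\beta\text{ for }1\le j\le J\}.$$
If $\P(\cL(z)^c)\le e^{-\kappa k^2}/8$, then $\P(\cB(z))\le e^{-\kappa k^2/2}$.
\end{lem}

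\begin{proof}
The constants $C,c$ below do not depend on $\kappa$ and $k_0$, provided $\kappa$ is small enough and $k_0$ is large enough.

\emph{Step 1: the tilt.} Choose a $C$-Lipschitz function $\chi:\C\to[0,1]$ such that $\chi(u)=1$ if $\im(z+u)\ge\beta$ and $\im u\le4$, while $\chi(u)=0$ if $\im(z+u)\le\beta/2$ or $\im u\ge5$. For $0\le\lambda\le\kappa k^2$ put
$$F=\chi(g)\min\{1,|r|/\epsilon\},\qquad d\P_\lambda=\frac{e^{\lambda F}}{\E e^{\lambda F}}\,d\P .$$
We will show that
\begin{equation}\label{goal}
\E_\lambda F\le1/2\qquad(0\le\lambda\le\kappa k^2).
\end{equation}
As in Herbst's argument, integration in $\lambda$ then gives $\E e^{\kappa k^2F}\le e^{\kappa k^2/2}$. Since $F=1$ on $\cB(z)$, Markov's inequality finishes the proof.

Changing row and column $i$ of $X_n$ changes both $W_n(A)$ and $A'$ by rank at most two. If $\chi(g)\ne0$ for one of the two matrices, then $\im(z+\sigma^2g)\ge\beta/8$ for both. As $1/n\le C/k$, it follows that $F$ changes by at most $C/k$. Let $\cM_i$ be generated by the entries of $X_n$ outside row and column $i$. We conclude that
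\begin{equation}\label{dens}
\P_\lambda(\,\cdot\mid\cM_i)\le e^{C\kappa k}\,\P(\,\cdot\mid\cM_i).
\end{equation}
Put $\cE=\cL(z)\cap\{\chi(g)\ne0\}$ and $Q_j=Q(z_j)$. Then $\cE$ is contained in the $\cM_i$-measurable event
$$\cE_i=\big\{\im\av Q\le6,\quad\eta+\im\av Q\ge\beta/4,\quad\im\av{Q_j}\ge\beta/2\text{ for }1\le j\le J\big\}.$$

\emph{Step 2: one row.} Let $S$ be an $\cF$-measurable matrix with $\|S\|\le1$. Put $v=Se_i$, $w=Ye_i$, $q=A'e_i-A'_{ii}e_i$ and $\gamma=(Gv)_i$. Let $V$ be the span of $Qv$ and $Qq$, and let $\Pi$ be the orthogonal projection onto $V$. Since $\xi=w+q$, \eqref{schur} gives
$$Gv=\gamma e_i+u-\gamma Qw,\qquad u=Q(v-\gamma q)\in V .$$
The vectors $u$, $Qw$ and $w$ are orthogonal to $e_i$. Consequently
\begin{gather}
\big((Y+\sigma^2g)Gv\big)_i=w^*u+\gamma(\sigma^2g-w^*Qw),\label{row}\\
\|Gv\|^2\ge|\gamma|^2\big(1+\dist(Qw,V)^2\big),\qquad\|u\|\le\|Gv\|+|\gamma|\,\|Qw\| .\label{row2}
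\end{gather}
Define
$$Z_i=\eta^{-1/2}\|\Pi w\|+|w^*Qw-\sigma^2g|,\qquad\Gamma_i=\big(\eta+\eta\dist(Qw,V)^2\big)^{-1/2}.$$
On $\cE$ we have $\eta\|Qw\|^2=\im w^*Qw\le5+Z_i$. Using $|w^*u|\le\|\Pi w\|\|u\|$ in \eqref{row} and \eqref{row2}, we get on $\cE$
\begin{equation}\label{row3}
|(GS)_{ii}|\le\Gamma_i\sqrt\eta\,\|GSe_i\|,\qquad\big|\big((Y+\sigma^2g)GS\big)_{ii}\big|\le U_i\sqrt\eta\,\|GSe_i\|,
\end{equation}
where $U_i=Z_i(1+\Gamma_i+\Gamma_i\sqrt{5+Z_i})$.

\emph{Step 3: moments of $Z_i$ and $\Gamma_i$.} On $\cE_i$ we have $\|Q\|_{HS}^2\le6n/\eta$ and $\|Q\|\le1/\eta$. Apply \eqref{HW} to $w^*Qw$ given $\cM_i$; its conditional mean is $\sigma^2\av Q$. Apply \eqref{HW2} to $\|\Pi w\|^2$ given $\cM_i\vee\cF$, which determines $\Pi$. Together with \eqref{dens} this gives
$$\P_\lambda(\cE_i,\ Z_i>s+2/k)\le C\exp\big(C\kappa k-ck\min\{s,s^2\}\big).$$
Hence
\begin{equation}\label{Z}
(\E_\lambda\one_{\cE_i}Z_i^6)^{1/6}\le C\tau,\qquad\tau=\sqrt{\kappa+1/k_0}.
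\end{equation}
Next we claim that
\begin{equation}\label{Gam}
\E_\lambda\one_{\cE_i}\Gamma_i^4\le C .
\end{equation}
This is clear if $\eta\ge\beta/8$. Otherwise $\im\av{Q_j}\ge\beta/8$ on $\cE_i$ for all $0\le j\le J$. Let $\Pi_j$ project onto the span of $Q_jv$ and $Q_jq$. Since $\|Qx\|\ge\|Q_jx\|$ for every vector $x$,
$$\dist(Qw,V)^2\ge\|Q_jw\|^2-\|\Pi_jQ_jw\|^2 .$$
Apply \eqref{HW} given $\cM_i$, with $R=\im Q_j$ and $s=\av R/4$. Apply \eqref{HW2} given $\cM_i\vee\cF$, with $R=(2^j\eta)^2Q_j^*\Pi_jQ_j$. On $\cE_i$ we find that
$$2^j\eta\|Q_jw\|^2\ge\beta/32,\qquad2^j\eta\|\Pi_jQ_jw\|^2\le\beta/64,$$
except with probability $Ce^{-c2^jk}$ given $\cM_i$. For small $\kappa$, \eqref{dens} then gives
$$\P_\lambda(\cE_i,\ \Gamma_i^2>64\cdot2^j/\beta)\le Ce^{-c2^jk/2}\qquad(0\le j\le J).$$
Also $\Gamma_i^4\le n^2$ always, and $2^Jk\ge k_0\log n$. Summing over $j$ proves \eqref{Gam} for large $k_0$.

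By \eqref{Z}, \eqref{Gam} and Cauchy--Schwarz, $\E_\lambda\one_\cE U_i^2\le C\tau^2$. On $\cE$ we have $n^{-1}\sum_i\eta\|GSe_i\|^2\le\im g\le5$. Average \eqref{row3} over $i$, taking $S=1$ in its first inequality, and use Cauchy--Schwarz again. The result is
\begin{equation}\label{avg}
\E_\lambda\one_\cE|g|\le C,\qquad\E_\lambda\one_\cE\big|\av{(Y+\sigma^2g)GS}\big|\le C\tau .
\end{equation}

\emph{Step 4: conclusion.} The function $\Delta(\omega)=\av{(Y+\sigma^2g)G(A'-\omega)^{-1}}$ is analytic in the upper half-plane. The resolvent identity gives $r=-\Delta(z+\sigma^2g)$, and $\im(z+\sigma^2g)\ge\beta/4$ on $\cE$. Let $L\ge1$. On $\cE\cap\{|g|\le L\}$, the mean value property on a disc of radius $\beta/8$ gives
$$|r|\le C\int_{|\omega-z|\le L+1,\ \im\omega\ge\beta/8}|\Delta(\omega)|\,d^2\omega .$$
The domain of integration is deterministic. So we may apply \eqref{avg} with $S=\frac\beta8(A'-\omega)^{-1}$ for each $\omega$, and obtain
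$$\E_\lambda F\le\P_\lambda(\cL(z)^c)+C/L+CL^2\tau .$$
The first term is at most $e^\lambda\P(\cL(z)^c)\le1/8$. Choose $L$ large, then $\kappa$ small, then $k_0$ large. This proves \eqref{goal}.
\end{proof}

\begin{lem}[Fluctuation of the Stieltjes transform]\label{fluc}
Let $A$ be deterministic and $\eta\le2/\beta$.

(i) If $k\ge k_0\log n$, then $\P(\Omega,\ |\im(g-m)|>3\beta)\le Ce^{-ck^2}$.

(ii) If $\im(z+m)\ge3\beta$, then $\P(\Omega,\ |g-m|>\beta)\le Ce^{-ck^2}$.
\end{lem}

\begin{proof}
We may assume $k\ge k_0$. Let $\Omega(z)$ be the event that $\Omega$ holds and that none of the events $\cB(z_j)$ with $j\ge0$ and $2^j\eta\le2/\beta$ occurs. We claim that on $\Omega(z)$, at every point $z_j$,
\begin{equation}\label{dich}
|g-m|\le\beta\qquad\text{or}\qquad\im(z_j+g)<\beta .
\end{equation}
The first alternative is trivial when $2^j\eta>2/\beta$. Either alternative at $z_{j+1}$ gives $\im g(z_{j+1})\le2$, and so $\im g(z_j)\le4$. Then \eqref{dich} at $z_j$ follows from Lemma \ref{trunc}, because $\cB(z_j)$ does not occur.

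Suppose that $\im(z+m)\ge3\beta$. By Lemma \ref{stab}(i) the same holds at every $z_j$. The first alternative at $z_{j+1}$ then gives $\im(z_{j+1}+g(z_{j+1}))\ge2\beta$, and so $\im(z_j+g(z_j))\ge\beta$. Thus the first alternative holds at every $z_j$. If instead $\im(z+m)<3\beta$, both alternatives at $z$ give $|\im(g-m)|\le3\beta$.

It remains to show, in both cases of the lemma, that
\begin{equation}\label{ind}
\P(\cB(z_j))\le e^{-\kappa4^jk^2/2}\qquad(j\ge0,\ 2^j\eta\le2/\beta).
\end{equation}
If $2^jk\ge k_0\log n$, then $\cL(z_j)$ is the whole space and Lemma \ref{tilt} applies. This proves (i).

For (ii) we treat the remaining $j$ by downward induction. After renaming $z_j$ as $z$, we may assume that $k<k_0\log n$ and that \eqref{ind} is known for $j\ge1$. On $\Omega(z_1)$ we have $\im g(z_j)\ge2\beta-2^j\eta\ge\beta$ for $1\le j\le J$, since $2^J\eta\le2k_0\log n/n$. As $\kappa k^2\ge4$,
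$$\P(\cL(z)^c)\le e^{-cn}+\sum_{j\ge1}e^{-\kappa4^jk^2/2}\le e^{-\kappa k^2}/8 .$$
Lemma \ref{tilt} now gives \eqref{ind} for $j=0$.
\end{proof}

\section{Proof of the local law}
We pass to eigenvalue counts with a deterministic variant of \cite[Lemma 64]{TV}.

\begin{lem}[From the Stieltjes transform to the ESD]\label{count}
Let $0<\beta<1/10$, and let $I$ have center $x_0$ and length $\ell$. Let $\mathcal R_I$ be a $\beta^3\ell$-net, with $O(\beta^{-6})$ points, of the rectangle
$$\{x+\ii\eta:\ |x-x_0|\le\ell,\ \beta^2\ell\le\eta\le\ell\}.$$
If $|\im(g_A-m_A)|\le7\beta$ on $\mathcal R_I$, then $|N_I(A)-n\mu_A(I)|\le C_*\beta n\ell$, where $C_*\ge1$ is an absolute constant.
\end{lem}

\begin{proof}
Constants in this proof are absolute. From $|m|<1$ and the bound $|s'|\le\im s/\eta$, we get $\im g\le2$ and $|\im(g-m)|\le10\beta$ on the whole rectangle. Let $I^+$ and $I^-$ be $I$ lengthened and shortened by $\beta\ell$ at each end. With $\eta=\beta^2\ell$, put
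$$f_\pm(y)=\frac1\pi\int_{I^\pm}\frac{\eta\,dx}{(y-x)^2+\eta^2},\qquad p(y)=\frac{\ell^2}{(y-x_0)^2+\ell^2}.$$
We have $1-f_+\le\beta$ on $I$, and $f_-\le\beta$ off $I$. Also $f_-(y)\le2\beta^2\ell^2/(y-x_0)^2$ for $|y-x_0|\ge\ell$. Hence
$$f_--C\beta p\le\one_I\le f_++C\beta p .$$
Integrate this against the ESD of $W_n(A)$ and against $\mu_A$. The two integrals of $p$ are $\ell\im g(x_0+\ii\ell)$ and $\ell\im m(x_0+\ii\ell)$, which are at most $2\ell$. Each of the four integrals of $f_\pm$ equals $\pi^{-1}\int_I\im m(x+\ii\eta)\,dx+O(\beta\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
We may assume that $\delta\le1$ and $|I|\le1/\delta$. Put $\beta=\delta/(C_*+10)$, and take $C\ge k_0/\beta^2$ in \eqref{adm}. Then every $z\in\mathcal R_I$ satisfies
\begin{equation}\label{adm2}
n\im z\ge k_0\log n\qquad\text{or}\qquad\im m_A(z)\ge6\beta .
\end{equation}
Indeed, the first alternative holds if $n|I|\ge k_0\beta^{-2}\log n$. Otherwise \eqref{adm} gives $\rho_A\ge\delta$ at some point of $I$. The rectangle then lies within $o(1)$ of that point, so Lemma \ref{stab}(iii) gives $\im m_A(z)\ge\pi\delta-3\beta\ge6\beta$.

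Now apply Lemma \ref{fluc} at each point of $\mathcal R_I$, add $\P(\Omega^c)\le e^{-cn}$, and use Lemma \ref{count}.
\end{proof}

The affine spaces in Theorem \ref{main} are unbounded, so we discretize the resolvents of their elements. We use Warren's theorem \cite{Warren} in the form given in \cite{PR}: $N\ge d\ge1$ real polynomials of degree at most $b$ in $d$ variables realize at most $(8ebN/d)^d$ sign patterns in $\{-,0,+\}^N$.

\begin{lem}\label{net}
Let $p\ge1$ be an integer. An affine space of Hermitian matrices of dimension $d\ge1$ has a subset $\mathcal N$ of size at most $n^{C_pd}$ with the following property. For every $A$ in the space there is $A_1\in\mathcal N$ with
\begin{equation}\label{close}
\|(A-\ii)^{-1}-(A_1-\ii)^{-1}\|\le n^{-p}.
\end{equation}
\end{lem}

\begin{proof}
The real and imaginary parts of the entries of $(A-\ii)^{-1}$ lie in $[-1,1]$. By Cramer's rule they are ratios of real polynomials of degree at most $2n$ in the $d$ coordinates, with the positive denominator $|\det(A-\ii)|^2$. Compare each of them with every multiple of $n^{-p-2}$ in $[-1,1]$. The outcomes are the signs of $2n^2(2n^{p+2}+1)$ polynomials of degree at most $2n$. Two matrices with the same sign pattern satisfy \eqref{close}, so it suffices to keep one matrix for each pattern.
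\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta$ and $\beta$ be as in the previous proof, and assume that $D$ is an integer. Put $\ell=C\sqrt{h+(d+1)\log n}/n$ with $C$ large, so that $\beta^2\ell\ge1/n$. By Lemma \ref{count} it suffices to show that, with probability at least $1-n^{-D}$,
\begin{equation}\label{unif}
|\im(g_A(z)-m_A(z))|\le7\beta
\end{equation}
for all $A\in\cA$ and all $z$ that satisfy \eqref{adm2} and $\beta^2\ell\le\eta\le1/\delta$. Replacing $A$ by $A-E$ raises the dimensions by at most one, so we may assume that $z=\ii\eta$.

Apply Lemma \ref{net} with $p=2D+10$ to each of the enlarged affine spaces. Consider the pairs $(A_1,\ii\eta_1)$ that satisfy \eqref{adm2}, where $A_1$ lies in one of the nets and $\eta_1\in[\beta^2\ell,2/\delta]$ is a multiple of $n^{-3}$. There are at most $e^hn^{C_p(d+1)+4}$ of them. On $\Omega$, Lemma \ref{fluc} gives $|\im(g_{A_1}-m_{A_1})(\ii\eta_1)|\le3\beta$ for each pair, except with probability $O(e^{-c\beta^4n^2\ell^2})$. The event $\Omega$ is the same for all pairs. Also $\E\|X_n\|_{HS}^2=O(n^2)$. So if $C$ is large, then with probability at least $1-n^{-D}$ all these bounds hold and $\|X_n\|\le n^{D+2}$.

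Work on this event. Given $(A,\ii\eta)$, choose $A_1$ as in \eqref{close}, and round $\eta$ up to a multiple $\eta_1$ of $n^{-3}$. For any matrix $Z$ such that $R=(A+Z-\ii)^{-1}$ and $R_1=(A_1+Z-\ii)^{-1}$ exist,
$$R-R_1=(1-RZ)\big((A-\ii)^{-1}-(A_1-\ii)^{-1}\big)(1-ZR_1).$$
Taking $Z=n^{-1/2}X_n+\ii-\ii\eta$, and using $|g'|\le n^2$, we get
$$|g_A(\ii\eta)-g_{A_1}(\ii\eta_1)|\le(1+n^{D+3})^2n^{-p}+n^{-1}\le\beta .$$
Taking $Z=\ii-\omega$ verifies the hypothesis of Lemma \ref{stab}(iii), so $|\im m_A(\ii\eta)-\im m_{A_1}(\ii\eta_1)|\le3\beta$. In particular the pair $(A_1,\ii\eta_1)$ satisfies \eqref{adm2} with $3\beta$ in place of $6\beta$. Lemma \ref{fluc} needs only this weaker condition, and the count of pairs above includes all pairs that satisfy it. We may therefore include them in the union bound. Adding the three estimates gives \eqref{unif}.
\end{proof}

\section{Proof of optimality}
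We prove Theorem \ref{sharp} by drawing the source from a Gibbs measure that favors a large value of $\im g$. The resulting bias of $g$ is computed by integration by parts with two replicas, a standard device for spin glasses \cite{Tal,CH}.

Assume condition ${\bf C_1}$, and let $\cA$, $h$ and $K$ be as in the theorem. The objects $\mu$, $\rho$, $m$ and $\av{M^2}$ are the same for all $A\in\cS_n$. Fix $E$ with $\rho(E)>0$, and put
$$k=K\sqrt h,\qquad\eta=k/n,\qquad z=E+\ii\eta,\qquad H=n^{-1/2}X_n .$$
Thus $\log^{3/2}n\le k\le K\sqrt n$. We use two small parameters $0<\kappa\le t$; the constant $\kappa$ of Section 2 plays no further role. The constants $C,c$ and those in $O(\cdot)$ may depend on $a,E,K$, but not on $t$ or $\kappa$. The symbol $o(1)$ refers to $n\to\infty$ with $t$ and $\kappa$ fixed.

The matrix $M$ is diagonal with entries $(\pm a-z-m)^{-1}$, and $\im m\ge c$. So $c\le\im M_{ii}\le|M_{ii}|\le C$, and the two values of $M_{ii}$ differ by at least $c$. Lemma \ref{stab}(i) and \eqref{polar} give
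\begin{equation}\label{bulk}
\av{MM^*}=1-o(1),\qquad|1-\av{M^2}|\ge c .
\end{equation}
These bounds hold throughout the disc $\mathcal D=\{z':|z'-z|\le\eta/2\}$. Hence $m'=\av{M^2}/(1-\av{M^2})$ is bounded there, and $m(z')=m(z)+o(1)$.

For $A\in\cA$ define
$$L_A=\kappa k^2\tanh\im(g_A(z)-m),\qquad p_A=e^{L_A}\Big/\sum_{A_1\in\cA}e^{L_{A_1}} .$$
Given $X_n$, draw $A$ and $\tilde A$ independently with the weights $p$, and write $[\,\cdot\,]$ for the average over this draw. Let $\Q$ be the joint law of $(X_n,A,\tilde A)$. Under $\Q$ the matrix $X_n$ keeps its original law. A tilde marks the quantities attached to $\tilde A$.

The second estimate in the next lemma says that the eigenvectors of the two replicas near $E$ are almost orthogonal. For deterministic sources, two-resolvent bounds of this kind appear in \cite{CES}.

\begin{lem}\label{inputs}
For every small $t$ there is $c_t>0$ such that the following holds for all sufficiently small $\kappa$. With $\Q$-probability at least $1-e^{-c_tk}$,
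\begin{gather}
\max_{i,j}\big(|G_{ij}-M_{ij}|+\eta|(G^2)_{ij}|+\eta^2|(G^3)_{ij}|\big)\le Ct,\label{entry}\\
\eta\av{\im G\,\im\tilde G}\le Ct .\label{overlap}
\end{gather}
\end{lem}

\begin{proof}
Take an $n^{-10}$-net of $\mathcal D$ that contains $z$. Since $k\ge\log^{3/2}n$, union bounds over polynomially many events are harmless.

The density of $\Q$, with respect to the law in which $X_n,A,\tilde A$ are independent and $A,\tilde A$ are uniform, is at most $e^{4\kappa k^2}$. Apply Lemma \ref{fluc}(ii) with $\beta=t$, and recall that $n\ge h=k^2/K^2$. For small $\kappa$, the following hold outside an event whose $\Q$-probability is exponentially small in $k^2$. Both $g$ and $\tilde g$ are within $t$ of $m$ on the net, and $A,\tilde A$ differ in at least $n/4$ positions.

Changing one row and column of $X_n$ changes each $L_A$ by at most $4\kappa k$, and each $p_A$ by a factor of at most $e^{8\kappa k}$. So given $\cM_i$, $A$ and $\tilde A$, the $i$th row has density at most $e^{16\kappa k}$ with respect to its original law. The sources are diagonal, so $\xi=He_i-H_{ii}e_i$ for both. Write $R^\#$ for either $R$ or $R^*$. When $\im\av Q\le2$, subgaussianity, \eqref{HW} and \eqref{HW2} show that each of the bounds
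$$|H_{ii}|\le t,\qquad|(Q\xi)_j|^2\le t^2\im Q_{jj},\qquad|\xi^*R\xi-\av R|\le t\quad(R=Q,\ \eta Q\tilde Q^\#)$$
fails with probability at most $Ce^{-ct^2k}$ under the original law of the row. So for small $\kappa$ we may also assume these bounds for all $i,j$ and all points of the net.

Now \eqref{schur} gives $G_{ii}(z')=M_{ii}+O(t)$ on the net. For $j\ne i$ it gives $G_{ji}=-G_{ii}(Q\xi)_j$ and $Q_{jj}=G_{jj}-G_{ji}G_{ij}/G_{ii}$. Thus $\Lambda=\max_{i\ne j}|G_{ij}(z')|$ satisfies $\Lambda^2\le Ct^2(1+\Lambda^2)$, which forces $\Lambda\le Ct$. By continuity, $G_{ij}(z')=M_{ij}+O(t)$ on all of $\mathcal D$. Cauchy's estimates give \eqref{entry}.

At the point $z$, put $\Theta=\eta\av{G\tilde G^\#}$. The Ward identity gives $|\Theta|\le2$. The matrix $G\tilde G^\#-Q\tilde Q^\#$ has rank at most two, so $\eta\av{Q\tilde Q^\#}=\Theta+O(1/k)$. By \eqref{schur},
$$(G\tilde G^\#)_{ii}=G_{ii}\tilde G^\#_{ii}\,(1+\xi^*Q\tilde Q^\#\xi).$$
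Multiplying by $\eta$ and averaging over $i$, we get $(1-\av{M\tilde M^\#})\Theta=O(t)$. For both choices of $\#$, the diagonal matrices $M^*$ and $\tilde M^\#$ differ by at least $c$ in at least $n/4$ positions. So \eqref{polar} gives $|1-\av{M\tilde M^\#}|\ge c$. Thus $\Theta=O(t)$ for both choices, which implies \eqref{overlap}.
\end{proof}

Let $\partial_{ji}=\partial/\partial H_{ji}$, taken as a Wirtinger derivative when $i\ne j$. Then $\partial_{ji}G^\#=-G^\#e_je_i^*G^\#$.

\begin{lem}[Integration by parts]\label{ibp}
Let $t$ be small, and let $\kappa$ be small in terms of $t$. Let $\psi:\C\to\C$ be a smooth function, independent of $n$, with $|\psi|\le1$ and bounded first and second derivatives. Put $\phi_{ij}=\psi(g-m)\,(GM)_{ji}$. Then
$$\frac1n\sum_{i,j}\E H_{ij}[\phi_{ij}]=\frac1{n^2}\sum_{i,j}\E\,\partial_{ji}[\phi_{ij}]+O(\kappa t)+o(1).$$
\end{lem}

\begin{proof}
Fix $i,j$ and write $\phi=\phi_{ij}$. Regard $\Phi=[\phi]$ as a function of the value $x$ of $\zeta_{ij}$, with the other independent entries frozen. Let $\nabla$ denote differentiation in the real coordinates of $H_{ij}=x/\sqrt n$. Taylor expansion at $x=0$ and condition ${\bf C_1}$ give
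\begin{equation}\label{taylor}
\Big|\E H_{ij}\Phi-\frac1n\E\,\partial_{ji}\Phi\Big|\le Cn^{-3/2}\,\E\Big((1+|\zeta_{ij}|^3)\sup_{|x|\le|\zeta_{ij}|}|\nabla^2\Phi(x)|\Big).
\end{equation}
The functions $\phi$ and $L_A$, and their first two derivatives, are always bounded by $n^C$. We may therefore restrict to events of overwhelming probability, and in particular to $|\zeta_{ij}|\le\log n$.

Let $\cT$ be the set of $A\in\cA$ for which \eqref{entry} holds for some value $x$ with $|x|\le\log n$. This set does not depend on $\zeta_{ij}$. For $A\in\cT$, the resolvent identity shows that the entries of $G$ are $O(1)$ for every $|x|\le\log n$. By the Ward identity the entries of $G^2$ and $\nabla G^2$ are then $O(1/\eta)$. So the entries of $\eta G^2$ remain $O(t)$ in this range of $x$. For such $A$ and $x$ it follows that
\begin{equation}\label{der}
|\nabla g|+|\nabla^2g|\le\frac{Ct}k,\qquad|\phi|+|\nabla\phi|+|\nabla^2\phi|\le C,\qquad|\nabla L_A|+|\nabla^2L_A|\le C\kappa tk .
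\end{equation}

Let $\cU$ be the event that $[\one_{A\notin\cT}]\le e^{-c_tk/4}$ for every $x$. It does not depend on $\zeta_{ij}$ either. By Lemma \ref{inputs} and Markov's inequality, $[\one_{A\notin\cT}]\le e^{-c_tk/2}$ at $x=\zeta_{ij}$ with overwhelming probability. Changing $x$ multiplies each weight by at most $e^{8\kappa k}$. So $\cU$ has overwhelming probability once $\kappa\le c_t/32$.

Along any real direction, with covariances taken under $[\,\cdot\,]$ and $L=L_A$,
$$\Phi''=[\phi'']+2\operatorname{Cov}(\phi',L')+\operatorname{Cov}(\phi,L'')+\big[(\phi-[\phi])(L'-[L'])^2\big].$$
We use \eqref{der}, and $|\nabla L|\le\kappa k^2|\nabla g|$ in the last term. On $\cU$, for $|x|\le\log n$, this gives
\begin{equation}\label{second}
|\nabla^2\Phi(x)|\le C\big(1+\kappa tk+\kappa^2k^4u(x)\big),\qquad u(x)=\big[\one_{A\in\cT}(|\nabla g|^2+k^{-3})\big].
\end{equation}
For $A\in\cT$, \eqref{der} and $k\le K\sqrt n$ imply that $|\nabla g(x)-\nabla g(0)|\le k^{-3/2}$ and $|L_A(x)-L_A(0)|\le|x|$. On $\cU$ the set $\cT$ carries at least half of the weight for every $x$. Hence
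$$ce^{-2|x|}u(0)\le u(x)\le Ce^{2|x|}u(0)\qquad(|x|\le\log n).$$
The variable $\one_\cU u(0)$ is independent of $\zeta_{ij}$, which is subgaussian and satisfies $\P(|\zeta_{ij}|\le2)\ge3/4$. Therefore
\begin{align*}
\E\Big(\one_\cU\one_{|\zeta_{ij}|\le\log n}(1+|\zeta_{ij}|^3)\sup_{|x|\le|\zeta_{ij}|}u(x)\Big)&\le C\,\E\one_\cU u(0)\le C\,\E\one_\cU\one_{|\zeta_{ij}|\le2}\,u(\zeta_{ij})\\
&\le C\,\E_\Q\one_{\im g\le C}\,(|\nabla g|^2+k^{-3}).
\end{align*}
The sum of $|\nabla g|^2$ over $i,j$ is at most $Cn^{-2}\|G^2\|_{HS}^2\le Cn^2k^{-3}\im g$. Insert \eqref{second} into \eqref{taylor}, sum over $i,j$ and divide by $n$. The total error is at most
$$Cn^{-1/2}(1+\kappa tk+\kappa^2k)+o(1)\le C\kappa t+o(1).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $\psi$ for the value $\psi(g-m)$, and put $f=\tanh'(\im(g-m))$. The left side in Lemma \ref{ibp} is $\E_\Q\psi\av{HGM}$. On the right side we use
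$$\partial_{ji}(GM)_{ji}=-G_{jj}(GM)_{ii},\qquad\partial_{ji}L_A=-\frac{\kappa k^2}nf\,(\im(G^2))_{ij}.$$
When the derivative falls on $\psi$ we get bounded multiples of $n^{-2}\av{GM(G^\#)^2}=O(k^{-2}\im g)$, which contribute $o(1)$. Hence
\begin{equation}\label{replica}
\E_\Q\psi\av{(H+g)GM}=-\kappa\eta^2\,\E_\Q\psi\Big(f\av{GM\im(G^2)}-\tilde f\av{GM\im(\tilde G^2)}\Big)+O(\kappa t)+o(1).
\end{equation}
All terms are bounded by $n^C$, so we may evaluate them on the event of Lemma \ref{inputs}.

On that event $f=1+O(t)$. The Ward identity gives $\eta^2G(G^*)^2=(\im G-\eta(G^*)^2)/2\ii$. So by \eqref{entry} and \eqref{bulk},
$$\eta^2\av{GM\im(G^2)}=\frac14\av{M\im M}+O(t)=\frac\ii8(1-\av{M^2})+O(t).$$
For the second replica, Cauchy--Schwarz, the Ward identity and \eqref{overlap} give
$$\eta^2|\av{GM(\tilde G^\#)^2}|\le\frac{\eta^2}n\|\tilde G^\#G\|_{HS}\|M\tilde G^\#\|_{HS}\le C\big(\eta\av{\im G\,\im\tilde G}\big)^{1/2}(\im\tilde g)^{1/2}\le C\sqrt t .$$
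Here $\im\tilde g\le2$ with overwhelming probability, by symmetry between the replicas. Finally $(H+g)G=1-M^{-1}G+(g-m)G$, so
$$\av{(H+g)GM}=-(g-m)(1-\av{GM})=-(g-m)\big(1-\av{M^2}+O(t)\big).$$

Put $\Xi=g-m-\ii\kappa/8$. Insert the three estimates into \eqref{replica} and divide by $1-\av{M^2}$. This gives
$$|\E_\Q\psi\,\Xi|\le Ct\,\E_\Q|\Xi|+C\kappa\sqrt t+o(1).$$
Choose $\psi=\bar\Xi/\sqrt{|\Xi|^2+\kappa^2t^2}$. This function of $g-m$ satisfies the assumptions of Lemma \ref{ibp}, and $\psi\,\Xi\ge|\Xi|-\kappa t$. For small $t$ and large $n$ we conclude that $\E_\Q|\Xi|\le C\kappa\sqrt t$. By Markov's inequality,
$$\Q\big(\im(g-m)<\kappa/16\big)\le C\sqrt t .$$
Fix $t$ so that $C\sqrt t\le\alpha$, and then fix $\kappa$. Since $X_n$ has its original law under $\Q$, with probability at least $1-\alpha$ there is $A\in\cA$ with $\im(g_A(z)-m)\ge\kappa/16$.

Let $\nu$ be the ESD of $W_n(A)$ for this $A$, and put $\delta=\kappa/100$. Suppose that \eqref{law} held for all intervals of length at least $\eta=K\sqrt h/n$. Every interval $I$ is the difference of an interval of length $|I|+\eta$ and one of length $\eta$. So we would have $|(\nu-\mu)(I)|\le\delta(|I|+2\eta)$ for every $I$, and then
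$$\im(g_A(z)-m)=\int_0^\infty\frac{2s\eta}{(s^2+\eta^2)^2}\,(\nu-\mu)([E-s,E+s])\,ds\le(\pi+2)\delta<\frac\kappa{16}.$$
This contradiction proves the theorem.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Agg} A. Aggarwal. Bulk universality for generalized Wigner matrices with few moments. \emph{Probab. Theory Related Fields} 173 (2019).
\bibitem{BB} G. Ben Arous and P. Bourgade. Extreme gaps between eigenvalues of random matrices. \emph{Ann. Probab.} 41 (2013).
\bibitem{Biane} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997).
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.} 390 (2022).
\bibitem{CH} P. Carmona and Y. Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42 (2006).
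\bibitem{CEH} G. Cipolloni, L. Erd\H os and J. Henheik. On a Rosenzweig--Porter-type model. arXiv:2607.02446.
\bibitem{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder. Quenched universality for deformed Wigner matrices. arXiv:2106.10200.
\bibitem{ESY} L. Erd\H os, B. Schlein and H.-T. Yau. Wegner estimate and level repulsion for Wigner random matrices. \emph{Int. Math. Res. Not.} (2010).
\bibitem{GNT} F. G\"otze, A. Naumov and A. Tikhomirov. Local semicircle law under fourth moment condition. arXiv:1904.08723.
\bibitem{HKR} Y. He, A. Knowles and R. Rosenthal. Isotropic self-consistent equations for mean-field random matrices. \emph{Probab. Theory Related Fields} 171 (2018).
\bibitem{JSS} D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington--Kirkpatrick model. arXiv:2408.02360.
\bibitem{KY} A. Knowles and J. Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169 (2017).
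\bibitem{LS} J. O. Lee and K. Schnelli. Local deformed semicircle law and complete delocalization for Wigner matrices with random potential. arXiv:1302.4532.
\bibitem{LSSY} J. O. Lee, K. Schnelli, B. Stetler and H.-T. Yau. Bulk universality for deformed Wigner matrices. \emph{Ann. Probab.} 44 (2016).
\bibitem{OV} S. O'Rourke and V. Vu. Universality of local eigenvalue statistics in random matrices with external source. \emph{Random Matrices Theory Appl.} 3 (2014).
\bibitem{Pastur} L. Pastur. On the spectrum of random matrices. \emph{Theoret. and Math. Phys.} 10 (1972).
\bibitem{Pei} Y. R. Pei. TAP states at upper deviations of the free energy: existence, localization and marginal stability in Ising spin glasses. arXiv:2610.06490.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 316 (1993).
\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).
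\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\bibitem{TV} T. Tao and V. Vu. Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.} 206 (2011).
\bibitem{Tran} L. Tran. Local law for eigenvalues of random Hermitian matrices with external source. arXiv preprint, October 2013.
\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).
\end{thebibliography}

\end{document}
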